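# Degree heterogeneity determines the minimax rate for peer effects in one-dimensional random dot product graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes and Levin bound the minimax error for contagion in the linear-in-means model below by $\sqrt{\Delta/n}$, on near-regular networks with $n$ nodes and degree $\Delta$. They also find that degree heterogeneity matters when latent positions serve as covariates. We ask how much heterogeneity is needed when those positions are unobserved. We assume Gaussian errors of known variance, latent effects of bounded variance, and $\log n\ll\Delta\ll n$. For one-dimensional random dot product graphs with bounded, light-tailed positions whose coefficient of variation is $h$, we prove that the minimax error has exact order
$$
\min\Big\{1,\ \ \sqrt{\Delta}\,n^{-1/6},\ \ \sqrt{\Delta/n}+\frac{1}{h\sqrt n}\Big\}.
$$
The earlier bound is therefore sharp in this model exactly when $h\gtrsim\Delta^{-1/2}$. When $h\lesssim n^{-1/2}$, uniformly consistent estimation already fails at degree $n^{1/3}$. The lower bound also holds in degree-corrected blockmodels with positive block probabilities, even if the blocks are revealed.

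## 1 Introduction

An unmeasured trait, such as sociability, can affect a person's outcome, the outcomes of their friends, and how many friends they have. Let $A$ be the adjacency matrix of an undirected binary network on $n$ nodes, with degrees $d_i$. If node $i$ has outcome $Y_i$ and trait $X_i$, the linear-in-means model reads
$$
Y_i=\alpha+\frac{\beta}{d_i}\sum_jA_{ij}Y_j+\gamma X_i+\frac{\delta}{d_i}\sum_jA_{ij}X_j+\varepsilon_i. \tag{1}
$$
Here $\beta$ measures contagion and $\delta$ measures interference. We study how well $\beta$ can be estimated from $(A,Y)$ alone.

With observed covariates, identification in this model is well understood (Manski, 1993; Bramoullé et al., 2009). Hayes and Levin (2024) showed that estimation can nevertheless be hard. Their Theorem 2 gives a minimax lower bound of order $\sqrt{\Delta/n}$ when degrees have order $\Delta$. Their Theorem 3 treats Equation (1) with $X_i$ the latent position in a random dot product graph, and finds that degree heterogeneity removes part of the collinearity in the limiting design.

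That theorem is a statement about rank. In one dimension the limiting rank is two for every non-degenerate law of $X_i$, whether expected degrees vary by half or by a millionth. It therefore cannot say how much heterogeneity is enough. It also does not measure the cost of not observing $X$.

We show that this cost can be polynomial in $n$. Degrees are the only evidence that the network gives about the trait. When that evidence is weak, the trait is nearly interchangeable with the error. At suitable parameters, interchanging them reverses the sign of $\beta$ and changes the outcome covariance only at order $\beta^3$. This produces an $n^{-1/6}$ rate, which improves continuously to the Hayes–Levin rate as heterogeneity grows.

Earlier work on slow rates studies particular estimators with observed covariates (Lee, 2004; Wang and Jadbabaie, 2025; Canen and Chadha, 2026). For latent positions, McFowland and Shalizi (2023) and Hayes and Levin (2026) justify plug-in estimators when positions can be recovered accurately, in models without the latent interference term. Graham (2008) and Rose (2017) identify peer effects from covariance restrictions, and our estimators build on that idea. Rates of order $n^{-1/6}$ are known in other singular models (Rotnitzky et al., 2000; Heinrich and Kahn, 2018), and the special difficulty of Gaussian latent regressors goes back to Reiersøl (1950). We know of no earlier lower bound for Equation (1) that improves on $\sqrt{\Delta/n}$.

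**Our contributions.** Under the assumptions of Section 2:

1. We prove a lower bound that depends on the amount of degree heterogeneity and exceeds the Hayes–Levin bound by a factor of up to $n^{1/3}$. It covers degree-corrected blockmodels (Theorem 1).
2. For one-dimensional random dot product graphs, we give two explicit estimators that together attain it (Theorem 2 and Corollary 1).
3. In the same graphs, we show that the loss disappears if $\delta$ is known to be zero (Proposition 1).

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,Q\rangle=\operatorname{tr}B^\top Q$. The average entry of a vector $f$ is $\bar f$. The all-ones vector is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Constants $c,C>0$ depend only on the constant $M$ below and may change between lines. The symbols $O_p$ and $o_p$ are uniform over the model class, meaning that they hold along every sequence of models in it.

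## 2 The linear-in-means model with a latent trait

Fix $M\ge2$. Let $\mathcal F_h$ be the set of laws on $[1/M,M]$ with mean $1$ and standard deviation $h$ for which $U=(X-1)/h$ satisfies $\mathbb E\exp(U^2/M^2)\le2$.

**Definition 1** (Degree-corrected network). A *baseline* is a known symmetric matrix $W$ with entries in $[1/M,1]$. Draw $X_1,\dots,X_n$ independently from $F\in\mathcal F_h$. Given $X$, draw the edges $A_{ij}$, $i<j$, independently with probabilities
$$P_{ij}=\rho\,W_{ij}X_iX_j .$$
There are no loops, so $P_{ii}=0$. We put $\Delta=n\rho$.

When $W\equiv1$, this is the one-dimensional random dot product graph, also known as the model of Chung and Lu (2002). When $W_{ij}$ depends on block labels through a positive definite matrix, it is a degree-corrected blockmodel with revealed labels. In that case $X_i$ is a linear function of the latent position, so (1) is a submodel of the regression in Theorem 3 of Hayes and Levin (2024).

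Let $D=\operatorname{diag}(d_i)$ and $G=D^{-1}A$, with zero rows at isolated nodes. Outcomes follow
$$
Y=\alpha\mathbf 1+\beta GY+\gamma X+\delta GX+\varepsilon,\qquad \varepsilon\sim N(0,I)\ \text{ independent of }(A,X). \tag{2}
$$
The parameter space is
$$
\Theta_h=\{(\alpha,\beta,\gamma,\delta):\ \alpha\in\mathbb R,\ |\beta|<1,\ h|\gamma|\le M,\ h|\delta|\le M\}.
$$
The numbers $a=h\gamma$ and $b=h\delta$ are the effects of a one-standard-deviation change in the trait. Bounding them lets $h$ vary how strongly the trait affects the network, without varying how strongly it may affect outcomes. Hayes and Levin leave $\gamma$ and $\delta$ unrestricted, and our lower bound holds on that larger space as well.

**Assumption 1.** As $n\to\infty$, $\rho\to0$ and $\Delta/\log n\to\infty$. The heterogeneity $h\in(0,1/2]$ may depend on $n$.

Our results are stated in terms of
$$
\psi_n=\min\Big\{1,\ \sqrt\Delta\,n^{-1/6},\ \sqrt{\Delta/n}+\frac1{h\sqrt n}\Big\}.
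$$

## 3 Weak degree heterogeneity slows every estimator

**Theorem 1.** Under Assumption 1, there is $c>0$ such that, for all large $n$ and every baseline $W$, some $F\in\mathcal F_h$ satisfies
$$
\inf_{\hat\beta}\ \sup_{\theta\in\Theta_h}\ \mathbb P_{F,\theta}\big[\,|\hat\beta-\beta|\ge c\,\psi_n\big]\ge\frac13 .
$$
The infimum is over all functions of $(A,Y)$, which may depend on $F$, $W$ and $\rho$.

The proof is in Appendix B. To see the mechanism, let $U$ be standard Gaussian and take $a=1$ and $b=-2\beta$. With a suitable intercept,
$$
Y=(\varepsilon+U)+\beta G(I-\beta G)^{-1}(\varepsilon-U). \tag{3}
$$
The vectors $\varepsilon+U$ and $\varepsilon-U$ are independent. If the network said nothing about $U$, the covariances at $\beta=\pm\eta$ would agree through order $\eta^2$. The cubic terms contribute about $n\eta^6/\Delta^3$ to the Kullback–Leibler divergence. What the degrees reveal about $U$ contributes about $n\eta^2h^2$.

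The main technical point is that $U$ is not Gaussian given $A$, and a Gaussian approximation is too inaccurate in the intermediate range of $h$. We instead connect the two models by a linear map that is nearly a rotation and close to the identity.

Before truncation at one, the rate has three regimes.

| Heterogeneity | Order of $\psi_n$ |
|---|---|
| $h\ge\Delta^{-1/2}$ | $\sqrt{\Delta/n}$ |
| $\Delta^{-1/2}n^{-1/3}\le h\le\Delta^{-1/2}$ | $1/(h\sqrt n)$ |
| $h\le\Delta^{-1/2}n^{-1/3}$ | $\sqrt\Delta\,n^{-1/6}$ |

**Example 1** (Blockmodels with slight degree correction). Let $h=n^{-1/2}$. At $\Delta=\log^2n$, the Hayes–Levin bound has order $n^{-1/2}\log n$, while Theorem 1 gives $n^{-1/6}\log n$. At $\Delta=n^{1/3}$, their bound has order $n^{-1/3}$, while Theorem 1 rules out uniform consistency.

**Remark 1** (Randomized treatments). The lower bound persists if (2) includes $\gamma_TT+\delta_TGT$ with unknown coefficients, for an observed treatment $T$ independent of everything else. Choosing $\delta_T=-\beta\gamma_T$ adds the same vector $\gamma_TT$ to the outcomes under both hypotheses in the proof.

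## 4 Two estimators attain the lower bound in one dimension

In this section $W\equiv1$. For a candidate value $t$ of $\beta$, define the centered residual
$$e(t)=\Pi(Y-tGY).$$

**The path estimator.** Before centering, the true residual at a node involves only that node and its neighbors. Residuals three steps apart should therefore be uncorrelated. Let $B_{ij}=(A^3)_{ij}$ if $i$ and $j$ are at graph distance exactly three, and $B_{ij}=0$ otherwise. Define
$$
\Psi(t)=\frac1n\,e(t)^\top Be(t),\qquad J(t)=|\Psi(t)|+\big(t^2+2\Psi'(t)\big)_+ .
$$
Let $\hat\beta_{\rm path}$ be the smallest minimizer of $J$ on $[-1,1]$. The quadratic $\Psi$ can have two roots, and the second term of $J$ selects the one at which $\Psi$ decreases.

**The degree estimator.** Write $\langle f\rangle=\sum_id_if_i/\sum_id_i$, and define covariances within nodes and across edges by
$$
(f,g)=\frac1{n\bar d}\sum_id_if_ig_i-\langle f\rangle\langle g\rangle,\qquad [f,g]=\sqrt{\bar d}\,(f,Gg).
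$$
Both forms are symmetric and unchanged when a constant is added to an argument. We use the vector $d^{-1}=(1/\max\{d_i,1\})_i$ as a proxy for the trait. With $p(t)=(d^{-1},e(t))$ and $q(t)=[d^{-1},e(t)]$, set
$$
\Phi(t)=[e(t),e(t)]-\bar d^{\,3/2}q(t)^2-2\big\{(e(t),e(t))-1\big\}\frac{p(t)q(t)}{p(t)^2+q(t)^2},
$$
where $0/0=0$. The last two terms remove the edge covariance caused by the trait. The pair $p,q$ gives the ratio of $a$ to $b$, and the excess residual variance gives their scale. Let $\hat\beta_{\rm deg}$ minimize $|\Phi|$ over the multiples of $1/n$ in $[-1,1]$.

**Theorem 2.** Suppose that Assumption 1 holds and $W\equiv1$. Uniformly over $F\in\mathcal F_h$ and $\theta\in\Theta_h$:

(a) if $\Delta\le n^{1/3}$ and $h^2\Delta\le n^{-2/3}$, then $\hat\beta_{\rm path}-\beta=O_p(\sqrt\Delta\,n^{-1/6})$;

(b) for every $h$, $\ \hat\beta_{\rm deg}-\beta=O_p\big(\sqrt{\Delta/n}+1/(h\sqrt n)\big)$.

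The two parts are proved in Appendices C and D. Neither estimator uses $F$ or $h$, and neither estimates the latent positions. Under the conditions of (a), its bound equals $\psi_n$. Otherwise the bound in (b), truncated at one, is at most $2\psi_n$. This gives the exact rate.

**Corollary 1.** Under the assumptions of Theorem 2, the minimax error for $\beta$ over $\mathcal F_h\times\Theta_h$ has order $\psi_n$ in probability. A uniformly consistent estimator exists if and only if
$$\min\{\Delta^3/n,\ 1/(nh^2)\}\to0.$$
Error of order $\sqrt{\Delta/n}$ is attainable if and only if $h^2\Delta$ is bounded away from zero.

**Example 2** (Polynomially dense graphs). Theorem 3 of Hayes and Levin assumes $\Delta\gg\sqrt n\log^2n$. In that range, with $\rho\to0$ and one latent dimension, uniform consistency is possible exactly when $h\sqrt n\to\infty$. For a fixed non-degenerate $F$ in our class, $\beta$ is estimable with error $\sqrt\rho$, although the design is asymptotically collinear and $X$ is unobserved. No coefficient needs to be dropped.

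Dropping the interference term does, however, remove the need for heterogeneity.

**Proposition 1.** Under the assumptions of Theorem 2, if $\delta=0$ is known, the minimax error for $\beta$ has order $\sqrt{\Delta/n}$ for every $h$.

The proof is at the end of Appendix D.

## 5 Discussion

When the covariate is latent, degree heterogeneity makes the degrees informative about it. The Hayes–Levin rate is reached when each degree carries a non-vanishing amount of information about its node, that is, when $h^2\Delta\gtrsim1$. Consistency needs much less, since $nh^2\to\infty$ suffices.

These are worst-case results. The least favorable trait is nearly Gaussian, its law changes with $h$, and its raw coefficient $\gamma$ has order $1/h$. Faster rates may hold at other parameters. Our upper bounds concern one latent dimension and known error variance, and the choice between the two estimators uses $h$ and $\Delta$. We have not proved that Theorem 1 is sharp with several blocks.

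## Appendix A. Concentration and spectral results

We use Chernoff, Efron–Stein, Pinsker and entropy inequalities as in Boucheron et al. (2013), and two further results.

- **Lei and Rinaldo (2015, Theorem 5.2).** If edges are independent with $n\max P_{ij}\le k$ and $k\ge\log n$, then for each $r>0$, $\|A-P\|\le C_r\sqrt k$ with probability at least $1-n^{-r}$.
- **Brascamp and Lieb (1976).** A density $e^{-\phi}$ with $\nabla^2\phi\succeq\lambda I$, $\lambda>0$, has covariance at most $\lambda^{-1}I$.

Put $H=\Pi G$ and $k_i=\rho X_i\sum_jX_j$. With no isolated nodes, $G\mathbf 1=\mathbf 1$, so $H=H\Pi$.

**Lemma 1.** Let $W\equiv1$. With probability $1-o(1)$,
$$
|\bar U|\le\tfrac14,\qquad \tfrac n2\le\|U\|^2\le2n,\qquad \sum_iU_i^4\le Cn,\qquad \max_i|U_i|\le C\sqrt{\log n}. \tag{4}
$$
Given any $X$, with probability at least $1-n^{-20}$,
$$
\|A-\rho XX^\top\|\le C\sqrt\Delta,\quad \max_i\Big|\frac{d_i}{k_i}-1\Big|\le C\sqrt{\frac{\log n}{\Delta}},\quad \|G\|\le C,\quad \|H\|\le\frac C{\sqrt\Delta}. \tag{5}
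$$

*Proof.* The bounds (4) follow from the tail condition on $U_i$. The first two bounds in (5) follow from Lei–Rinaldo and Chernoff. For the others, let $E=A-\rho XX^\top$ and $\pi=X/\mathbf 1^\top X$. Since $X^\top(I-\mathbf 1\pi^\top)=0$,
$$G=\mathbf 1\pi^\top+D^{-1}E(I-\mathbf 1\pi^\top).$$
The first term has bounded norm and is annihilated by $\Pi$. The second has norm at most $C/\sqrt\Delta$. ∎

**Lemma 2.** Let $W\equiv1$. If a unit vector $z$ is a function of $A$, then $z^\top U=O_p\big(1+\sqrt n\min\{1,h\sqrt\Delta\}\big)$.

*Proof.* Comparing with independent Bernoulli($\rho$) edges bounds the mutual information:
$$I(U;A)\le\sum_{i<j}\frac{\mathbb E(P_{ij}-\rho)^2}{\rho(1-\rho)}\le Cnh^2\Delta .$$
For an independent copy $U'$ of $U$, sub-Gaussianity gives $\mathbb E\exp\{c(z^\top U')^2\}\le2$. The entropy inequality then gives $c\,\mathbb E(z^\top U)^2\le I(U;A)+\log2$. Also $|z^\top U|\le\|U\|=O_p(\sqrt n)$. ∎

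We will also need the reduced form. Put $R=(I-\beta H)^{-1}$ and $s=b+a\beta$. On (5), uniformly in $|\beta|<1$, we have $\|R-I\|\le C/\sqrt\Delta$ and
$$
e(\beta)=\Pi\varepsilon+(a\Pi+bH)U,\qquad \Pi Y=\Pi(\varepsilon+aU)+RH(\beta\varepsilon+sU). \tag{6}
$$

## Appendix B. Proof of Theorem 1

The first lemma bounds the effect of a near-rotation on a perturbed Gaussian law.

**Lemma 3.** Let $\omega$ have density $f\propto\exp\{-\|\omega\|^2/2+\Lambda(\omega)\}$ and mean $\mu$, where $\|\nabla^2\Lambda\|\le\lambda\le1/2$ everywhere. If $S=I+K$ satisfies $SS^\top\succeq I/2$, then
$$
\mathrm{KL}(S\omega\,\|\,\omega)\le\|SS^\top-I\|_F^2+2\lambda\|K\|_F^2+\|K\mu\|^2 .
$$

*Proof.* The divergence equals $\mathbb E[\log f(\omega)-\log f(S\omega)]-\log|\det S|$. By Taylor's theorem,
$$
\log f(\omega)-\log f(S\omega)\le-\nabla\log f(\omega)^\top K\omega+\tfrac{1+\lambda}2\|K\omega\|^2 .
$$
Integration by parts shows that the first term has mean $\operatorname{tr}K$. By Brascamp–Lieb, $\mathbb E\|K\omega\|^2\le\|K\|_F^2/(1-\lambda)+\|K\mu\|^2$. Since $(1+\lambda)/(1-\lambda)\le1+4\lambda$, the divergence is at most
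$$
\Big\{\operatorname{tr}K+\tfrac12\|K\|_F^2-\log|\det S|\Big\}+2\lambda\|K\|_F^2+\|K\mu\|^2 .
$$
The term in braces is $\frac12\sum_i(x_i-1-\log x_i)$, where $x_i\ge1/2$ are the eigenvalues of $SS^\top$. Each summand is at most $(x_i-1)^2$. ∎

*Proof of Theorem 1.* By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), it suffices to find two parameters whose values of $\beta$ differ by at least $c\psi_n$ and whose data laws are within $1/4+o(1)$ in total variation. We use the same $F$ for both, so the law of $A$ is the same.

With probability $1-o(1)$, all degrees lie in $[c\Delta,C\Delta]$. Then $G$ has bounded row and column sums, so $\|G\|\le C$. Also $\|G\|_F^2\le Cn/\Delta$. Let $c_1\le1$ be a small constant, fixed below.

*Case 1: $h^2\Delta>c_1$.* Here $\psi_n\le C\sqrt{\Delta/n}$, and we follow Hayes and Levin. Take any $F\in\mathcal F_h$, for example the uniform law on $\{1-h,1+h\}$. Set $\alpha=\gamma=\delta=0$ and $\beta\in\{0,\eta\}$. Lemma 3 with $\Lambda=0$ and $S=(I-\eta G)^{-1}$ bounds the divergence given $A$ by $C\eta^2n/\Delta$. Take $\eta=c\sqrt{\Delta/n}$ and apply Pinsker's inequality.

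*Case 2: $h^2\Delta\le c_1$.* For a small constant $c_2$, put
$$\eta=c_2\min\{1,\ \sqrt\Delta\,n^{-1/6},\ 1/(h\sqrt n)\}\ \ge\ c_2\psi_n/2 .$$

*Step 1: the two models.* Fix a smooth odd function $\chi$ with bounded first and second derivatives, such that $|\chi(x)|\le\min\{|x|,1/2\}$ and $\chi(x)=x$ for $|x|\le1/4$. Let $X_i=1+\chi(\tau Z_i)$, where $Z\sim N(0,I)$ and $\tau$ makes the standard deviation equal to $h$. Since $h\to0$, we can take $\tau\ge h$ with $\tau/h\to1$. The law of $X_i$ is then in $\mathcal F_h$ for large $n$. Choose
$$
\beta_\pm=\pm\eta,\qquad \gamma=1/\tau,\qquad \delta_\pm=\mp2\eta/\tau,\qquad \alpha_\pm=-\gamma-\delta_\pm .
$$
Both parameters lie in $\Theta_h$.

Because $\tau^2\log n\to0$, we have $X=\mathbf 1+\tau Z$ with probability $1-o(1)$. As in (3), the outcomes then equal
$$
Y_\pm=(\varepsilon+Z)+N_\pm(\varepsilon-Z),\qquad N_\pm=\pm\eta G(I\mp\eta G)^{-1}.
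$$
At a cost of $o(1)$ in total variation, we take this display as the definition of $Y_\pm$.

*Step 2: the network.* Let $P_0$ be $\rho W$ with its diagonal removed, $D_0=\operatorname{diag}(P_0\mathbf 1)$ and $G_0=D_0^{-1}P_0$. The matrix $G_0$ is deterministic and $\|G_0\|_F\le C$. With probability $1-o(1)$,
$$\|A-P_0\|\le\|A-P\|+\|P-P_0\|_F\le C\sqrt\Delta+Ch\Delta\le C\sqrt\Delta .$$
This implies $\|(A-P_0)\mathbf 1\|\le C\sqrt{n\Delta}$, and hence $\|(D^{-1}-D_0^{-1})P_0\|_F\le C/\sqrt\Delta$. Therefore
$$\|G-G_0\|\le C/\sqrt\Delta. \tag{7}$$
Let $\mathcal E$ be the event that (7) and the degree bounds hold. It depends only on $A$ and has probability $1-o(1)$. On $\mathcal E$, the triangle inequality for the Schatten 6-norm gives $\|G\|_{S_6}^6\le C(1+n/\Delta^3)$.

*Step 3: the law of $Z$ given $A$.* Its density is proportional to $\exp\{-\|z\|^2/2+\Lambda(z)\}$, where
$$
\Lambda=\sum_id_i\log X_i+\sum_{i<j}(1-A_{ij})\log(1-P_{ij}).
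$$
On $\mathcal E$, the Hessian of $\Lambda$ has diagonal entries $O(h^2\Delta)$ and other entries $O(h^2\rho)$, uniformly in $z$. Its norm is thus at most $\lambda=Ch^2\Delta$. Choose $c_1$ so that $\lambda\le1/2$.

Let $m=\mathbb E[Z\mid A]$. Integration by parts gives $m=\mathbb E[\nabla\Lambda(Z)\mid A]$. Given $Z$, the score
$$\partial_i\Lambda=\sum_{j\neq i}\frac{A_{ij}-P_{ij}}{P_{ij}(1-P_{ij})}\,\partial_iP_{ij}$$
has mean zero and variance at most $Ch^2\Delta$. So $\mathbb E\|m\|^2\le Cnh^2\Delta$. Jensen's inequality also gives $\mathbb E\|G_0m\|^2\le\mathbb E\|G_0Z\|^2\le C$, and likewise for $G_0^\top$. By (7),
$$
\mathbb E\big[(\|Gm\|^2+\|G^\top m\|^2)1_{\mathcal E}\big]\le C(1+nh^2). \tag{8}
$$

*Step 4: the near-rotation.* Fix $A\in\mathcal E$ and define
$$
\omega=\frac1{\sqrt2}\begin{pmatrix}\varepsilon+Z\\ \varepsilon-Z\end{pmatrix},\qquad L_\pm=\begin{pmatrix}I&N_\pm\\-N_\pm^\top&I\end{pmatrix},\qquad S=L_-^{-1}L_+ .
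$$
The vector $\omega$ is an orthogonal transformation of $(\varepsilon,Z)$. Its conditional law therefore has the form in Lemma 3, with mean $\mu=(m,-m)/\sqrt2$. The first block of $L_\pm\omega$ is $Y_\pm/\sqrt2$, so
$$\mathrm{KL}(Y_+\|Y_-\mid A)\le\mathrm{KL}(S\omega\|\omega\mid A).$$

The matrix $L_\pm L_\pm^\top$ is block diagonal, with blocks $I+N_\pm N_\pm^\top$ and $I+N_\pm^\top N_\pm$. In particular $\|L_-^{-1}\|\le1$. Moreover,
$$
N_++N_-=2\eta^2G^2(I-\eta^2G^2)^{-1},\qquad N_+-N_-=2\eta G(I-\eta^2G^2)^{-1}.
$$
Write
$$N_+N_+^\top-N_-N_-^\top=(N_++N_-)N_+^\top-N_-(N_++N_-)^\top,$$
and similarly for the other block. For small $c_2$, Hölder's inequality for Schatten norms gives
$$
\|SS^\top-I\|_F\le\|L_+L_+^\top-L_-L_-^\top\|_F\le C\eta^3\|G\|_{S_6}^3\le\tfrac12 .
$$
The matrix $K=S-I=L_-^{-1}(L_+-L_-)$ satisfies
$$\|K\|_F^2\le C\eta^2n/\Delta,\qquad \|K\mu\|\le C\eta(\|Gm\|+\|G^\top m\|).$$
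Lemma 3 and (8) now yield
$$
\mathbb E\big[\mathrm{KL}(Y_+\|Y_-\mid A)1_{\mathcal E}\big]\le C\eta^6\Big(1+\frac n{\Delta^3}\Big)+C\eta^2(1+nh^2)\le Cc_2^2 .
$$
Taking $c_2$ small and applying Pinsker's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 2(a)

In this appendix $\Delta\le n^{1/3}$ and $\kappa:=h^2\Delta\le n^{-2/3}$. By Lemma 1, with probability $1-o(1)$,
$$
\|A-\rho\mathbf 1\mathbf 1^\top\|\le C\sqrt\Delta,\qquad \max_i|d_i/\Delta-1|=o(1),\qquad \|G\|\le C,\qquad\|H\|\le C/\sqrt\Delta . \tag{9}
$$
This event depends only on $A$.

**Lemma 4.** With probability $1-o(1)$,
$$\tfrac12n\Delta^3\le\|B\|_F^2\le Cn\Delta^3\qquad\text{and}\qquad\|\Pi B\Pi\|\le C\Delta^2.$$

*Proof.* Two given nodes have seven common neighbors with probability at most $(C\Delta^2/n)^7=O(n^{-7/3})$. So with high probability no two nodes have more than six.

Given $X$, reveal the breadth-first tree of depth two from node $i$. When it has at most $C\Delta^2$ vertices, the number of further edges among them is dominated by a binomial variable with mean $C\Delta^4\rho\le C\Delta^2$. By Chernoff's inequality and a union bound, every ball of radius two spans at most $C\Delta^2$ edges with high probability.

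The $i$th row sum of the nonnegative symmetric matrix $A^3-B$ counts walks of length three from $i$ that end in this ball. At most $d_i^2$ of them return to $i$ after two steps. Each of the others ends with an oriented edge inside the ball, and each such edge accounts for at most six walks. The row sums, and hence $\|A^3-B\|$, are thus at most $C\Delta^2$.

By (9), $\|\Pi A^3\Pi\|\le\|\Pi A\|^2\|A\|\le C\Delta^2$, which proves the second claim. Since $B$ has integer entries,
$$\|B\|_F^2\ge\sum_{ij}B_{ij}\ge n\big(\min_id_i^3-C\Delta^2\big).$$
Finally, all but one eigenvalue of $A$ are $O(\sqrt\Delta)$, so $\|B\|_F^2\le\operatorname{tr}A^6\le C(\Delta^6+n\Delta^3)\le Cn\Delta^3$. ∎

**Lemma 5.** The law of $(A,U)$ is within $o(1)$ in total variation of a law with the same marginal for $A$ and the following property. Given any $A$ satisfying (9), the $U_i$ are independent with bounded fourth moments, and their means $m_i$ and variances $v_i$ satisfy
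$$\|m\|^2\le Cn^{1/3},\qquad \max_i|v_i-1|=o(1).$$

*Proof.* Fix such an $A$. Let $g(x,y)=\log(1-\rho xy)$, whose mixed derivative is $-\rho+O(\rho^2)$. Then
$$g(X_i,X_j)=g(X_i,1)+g(1,X_j)-g(1,1)+h^2U_iU_j\{-\rho+O(\rho^2)\}.$$
Up to a constant, the log-likelihood of $U$ is therefore $\sum_i\ell_i(U_i)+\Gamma(U)$, where
$$
\ell_i(u)=d_i\log(1+hu)+(n-1-d_i)\{g(1+hu,1)-g(1,1)\}
$$
and
$$
|\Gamma(U)|\le\frac\kappa n\big\{(\mathbf 1^\top U)^2+C\Delta\|U\|^2\big\}.
$$
Let $Q_A$ be the product law obtained by tilting the law of each $U_i$ by $e^{\ell_i}$.

Put $\lambda_i=\ell_i'(0)=h\{d_i-(n-1)\rho\}/(1-\rho)$. By (9), $\max_i|\lambda_i|\le Ch\Delta=o(1)$ and $\sum_i\lambda_i^2\le Cn\kappa$. Since $-C\kappa\le\ell_i''\le0$,
$$|e^{\ell_i(u)}-1|\le(|\lambda_iu|+C\kappa u^2)e^{|u|}.$$
Tilting thus changes the first four moments by $O(|\lambda_i|+\kappa)$. This proves the moment claims for $Q_A$, with $\|m\|^2\le Cn\kappa$.

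The true conditional law $P_A$ is proportional to $e^\Gamma Q_A$. By Jensen's inequality,
$$\mathrm{KL}(P_A\|Q_A)\le\mathbb E_{P_A}|\Gamma|+\mathbb E_{Q_A}|\Gamma|.$$
Averaged over the event (9), the first term is $O(\Delta\kappa)$, because the $U_i$ are unconditionally independent and standardized. The second is $O(n\kappa^2+\Delta\kappa)$. Both are $O(n^{-1/3})$, and Pinsker's inequality applies. ∎

*Proof of Theorem 2(a).* We may work under the law of Lemma 5, conditionally on a network satisfying (9) and Lemma 4. Put
$$\zeta=\sqrt{\Delta^3/n},\qquad V=\operatorname{diag}(v_i),\qquad e=e(\beta),\qquad y=\Pi GY.$$
By (6), $y=RH\varepsilon+(aH+sRH^2)U$. Also $\Psi(\beta)=e^\top Be/n$ and $\Psi'(\beta)=-2y^\top Be/n$.

*Step 1: fluctuations.* Both $e^\top Be$ and $y^\top Be$ are quadratic forms in $(\varepsilon,U)$. By Lemma 4, their matrices have Frobenius norm $O(n\zeta)$ and spectral norm $O(\Delta^2)$. The centered forms therefore fluctuate by $O_p(n\zeta)$. The terms involving $m$ contribute $O_p(\Delta^2n^{1/3})$, which is also $O_p(n\zeta)$. Hence
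$$
\begin{aligned}
e^\top Be&=\big\langle B,\ \Pi+(a\Pi+bH)V(a\Pi+bH)^\top\big\rangle+O_p(n\zeta),\\
y^\top Be&=\big\langle B,\ RH+(aH+sRH^2)V(a\Pi+bH)^\top\big\rangle+O_p(n\zeta).
\end{aligned}
$$

*Step 2: short walks contribute nothing.* In a fixed product of $\Pi$, $H$, $H^\top$ and $V$, replace $\Pi$ by $I$ and $H$ by $G$. The change has bounded rank and norm, so it alters the inner product with $B$ by $O(\|B\|_F)=O(n\zeta)$. After this replacement, a product with at most two factors $G$ or $G^\top$ is supported on pairs at distance at most two, and so is orthogonal to $B$. It follows that $\Psi(\beta)=O_p(\zeta)$. Using $R=I+\beta RH$, it also follows that
$$
y^\top Be=\big\langle B,\ \beta^2RH^3+as\beta\,RH^3V\Pi+bs\,RH^2VH^\top\big\rangle+O_p(n\zeta).
$$

*Step 3: the slope.* Each of these three coefficients is $O(\beta^2+s^2)$, and their sum is $\beta^2+s^2$. Replacing $R$ by $I$ changes each of the three inner products by at most $C\|B\|_F\sqrt n\,\Delta^{-2}=o(n)$. The matrices $G^3$, $G^3V$ and $G^2VG^\top$ all equal $(1+o(1))A^3/\Delta^3$ entrywise, and $\langle B,A^3\rangle=\|B\|_F^2$. Thus
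$$
-\tfrac12\Psi'(\beta)=\Big(\frac{\|B\|_F^2}{n\Delta^3}+o(1)\Big)(\beta^2+s^2)+O_p(\zeta)\ \ge\ \frac{\beta^2}4-O_p(\zeta).
$$
Consequently $J(\beta)=O_p(\zeta)$.

*Step 4: conclusion.* Let $t=\hat\beta_{\rm path}$, so that $J(t)\le J(\beta)$. Then
$$
-\frac{\Psi'(t)+\Psi'(\beta)}2\ \ge\ \frac{t^2+\beta^2}4-\frac{J(\beta)}2\ \ge\ \frac{(t-\beta)^2}8-\frac{J(\beta)}2 .
$$
Since $\Psi$ is quadratic,
$$\Psi(t)-\Psi(\beta)=(t-\beta)\,\frac{\Psi'(t)+\Psi'(\beta)}2.$$
The left side has absolute value at most $2J(\beta)$, and $|t-\beta|\le2$. Therefore $|t-\beta|^3\le24J(\beta)=O_p(\zeta)$, and $\zeta^{1/3}=\sqrt\Delta\,n^{-1/6}$. ∎

## Appendix D. Proofs of Theorem 2(b) and Proposition 1

Define
$$
\sigma=\frac{\sqrt{\Delta+h^2\Delta^2}}{\Delta^2},\qquad w=\frac{d^{-1}-\mathbf 1/\bar k}{\sigma},\qquad u=U-\frac{X^\top U}{X^\top\mathbf 1}\,\mathbf 1,
$$
$$
v=\frac1{n\bar k}\sum_ik_iu_i^2,\qquad r=\frac{\bar u}{\sigma\bar k}.
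$$
Thus $w$ is the standardized proxy, and $r$ will be its covariance with the trait. We have $\sum_ik_iu_i=0$, and $P_{ij}=k_ik_j/(n\bar k)$ for $i\neq j$. Direct calculation gives $\bar u=-h(\|U\|^2/n-\bar U^2)/\bar X$. On (4), therefore,
$$v\asymp1,\qquad |r|\asymp r_0:=\min\{1,h\sqrt\Delta\}.$$
On (5), both $|(f,g)|$ and $|[f,g]|$ are at most $C\|f\|\|g\|/n$. In this appendix, $\approx$ means equality up to $O_p(n^{-1/2})$.

**Lemma 6.** We have $(u,u)\approx v$, $\ (w,u)\approx r$, and
$$
[u,u]\approx0,\quad [w,u]\approx0,\quad [u,Gu]\approx\frac v{\sqrt{\bar d}},\quad [w,Gu]\approx\frac r{\sqrt{\bar d}},\quad [Gu,Gu]\approx\frac{\bar u^2}{\bar d^{\,3/2}} .
$$

*Proof.* Condition on $X$ satisfying (4). The statistics below are $O(n^4)$ in absolute value, so the complement of (5) contributes negligibly to their second moments and Efron–Stein sums.

*Step 1: centering.* Independence of the edges gives
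$$\mathbb E(\bar d-\bar k)^2\le C\rho,\qquad \mathbb E\Big(\sum_id_iu_i\Big)^2\le Cn\Delta,\qquad \mathbb E\Big(\sum_i(d_i-k_i)u_i^2\Big)^2\le Cn\Delta.$$
On (5) we have the identities
$$
\langle Gu\rangle=\langle u\rangle,\qquad \langle w\rangle=\frac{1/\bar d-1/\bar k}\sigma,\qquad (w,u)=\frac{\bar u-\langle u\rangle}{\sigma\bar d}.
$$
Since $\sigma\ge\Delta^{-3/2}$, these prove the first two claims. They also give $\mathbb E\langle f\rangle^2\le C/n$ for $f\in\{u,Gu,w\}$. For the five pairs in the lemma, it follows that
$$[f,g]\approx\frac{f^\top Ag}{n\sqrt{\bar d}}.$$

*Step 2: variances.* On (5), each of these vectors satisfies $\|f\|^2\le Cn$ and
$$\|Af\|\le C\sqrt\Delta\,\|f\|+C\Delta\sqrt n\,|\langle f\rangle|,$$
so $\mathbb E\|Af\|^2\le Cn\Delta$. Flipping $A_{ij}$ changes only $f_i$ and $f_j$, each by at most $C/\sqrt\Delta$. For $Gu$, this uses $\max_i|u_i|\le C\sqrt\Delta$. The resulting change in $f^\top Ag$ is at most
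$$
C\Delta^{-1/2}\big(|(Af)_i|+|(Ag)_i|\big)+C(1+|f_i|)(1+|g_j|),
$$
plus the same expression with $i$ and $j$ exchanged. The Efron–Stein inequality, with weight at most $C\rho$ for each pair, gives $\operatorname{Var}(f^\top Ag)\le Cn\Delta$.

*Step 3: means given an edge.* The entry $f_i$ depends only on row $i$ of $A$, and rows $i$ and $j$ are independent given $A_{ij}=1$. With $f_{i|j}=\mathbb E[f_i\mid A_{ij}=1]$, we get
$$\mathbb E f^\top Ag=\sum_{i\ne j}P_{ij}\,f_{i|j}\,g_{j|i}. \tag{10}$$

Let $\omega_{ij}=\mathbb E[1/d_i\mid A_{ij}=1]$. Passing from $\omega_{ij}$ to $\omega_{il}$ replaces one Bernoulli($P_{il}$) summand of the degree by a Bernoulli($P_{ij}$) summand. Hence
$$|\omega_{ij}-\omega_{il}|\le C\rho h|u_j-u_l|/\Delta^2.$$
Also $\sum_jP_{ij}\omega_{ij}=\mathbb P(d_i>0)$. The $P_{ij}$-weighted average $\omega_i$ of the $\omega_{ij}$ therefore satisfies
$$
\omega_i=\frac{1+O(1/n)}{k_i},\qquad \omega_{ij}=\omega_i+O\Big(\frac{h(1+|u_j|)}{n\Delta}\Big).
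$$
Since $\sigma\Delta\ge\max\{h,\Delta^{-1/2}\}$, we obtain $w_{i|j}=\tilde w_i+O((1+|u_j|)/n)$, where
$$
\tilde w_i:=\frac{\omega_i-1/\bar k}{\sigma}=\frac{1/k_i-1/\bar k}\sigma+O\Big(\frac{\sqrt\Delta}n\Big)=O(1+|u_i|).
$$

Next,
$$
(Gu)_{i|j}=u_j\omega_{ij}+\sum_{l\ne i,j}P_{il}u_l\,\mathbb E[1/d_i\mid A_{ij}=A_{il}=1].
$$
The last expectation equals $\mathbb E[1/(2+d_i)]+O(\rho/\Delta^2)$. Using $\sum_lk_lu_l=0$, we get
$$(Gu)_{i|j}=\frac{u_j}{k_i}+O\Big(\frac{1+|u_i|+|u_j|}n\Big).$$

*Step 4: summation.* Substitute these expressions into (10). The remainders, and the addition of the terms $i=j$ with weights $k_i^2/(n\bar k)$, contribute $O(\Delta)$. The sums then factor. Up to $O(\Delta)$, the five means are, in order,
$$
0,\qquad 0,\qquad \frac1{\bar k}\sum_ik_iu_i^2=nv,\qquad \frac1{\sigma\bar k}\sum_iu_i=nr,\qquad \frac{n\bar u^2}{\bar k}.
$$
Since $\Delta\le\sqrt{n\Delta}$, dividing by $n\sqrt{\bar d}$ proves the lemma. ∎

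*Proof of Theorem 2(b).* Put $e=e(\beta)$, $y=\sqrt{\bar d}\,HY$ and $\eta=(\beta-t)/\sqrt{\bar d}$. Then $e(t)=e+\eta y$, with $\|y\|=O_p(\sqrt n)$ and $\sup_{|t|\le1}|\eta|=o_p(1)$.

*Step 1: the statistics at $t=\beta$.* Given $(A,X)$, Gaussian mean and variance calculations give
$$(\varepsilon,\varepsilon)\approx1,\qquad [\varepsilon,\varepsilon]\approx0,\qquad \bar d\,(G\varepsilon,G\varepsilon)=1+o_p(1).$$
In all three forms, cross terms between $\varepsilon$ and $u$, $Gu$ or $w$ are $\approx0$. Up to a constant, $e=\varepsilon+au+bGu$. Let $x=(a,\ b/\sqrt{\bar d})$. Lemma 6 and the identity $(f,Gg)=[f,g]/\sqrt{\bar d}$ give
$$
(e,e)-1\approx v\|x\|^2,\qquad (w,e)\approx rx_1,\qquad [w,e]\approx rx_2,\qquad [e,e]\approx2vx_1x_2+\frac{b^2\bar u^2}{\bar d^{\,3/2}}. \tag{11}
$$
We have $q(t)=\sigma[w,e(t)]$ and $\sigma^2\bar d^{\,3/2}=o_p(1)$. Hence
$$
\bar d^{\,3/2}q(t)^2\approx\frac{b^2\bar u^2}{\bar d^{\,3/2}}+o_p(1)|\eta|. \tag{12}
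$$

*Step 2: the quadratic statistics at general $t$.* By (6), both $e$ and $Y$ differ from $\varepsilon+au$ by a constant and a vector of norm $O_p(\sqrt{n/\Delta})$. Lemma 6 gives $\bar d\,(Gu,Gu)=v+O_p(\sqrt\rho)$. Therefore
$$
(e,y)=[e,Y]=o_p(1),\qquad [e,y]=\bar d\,(Ge,GY)=1+a^2v+o_p(1).
$$
Uniformly in $t\in[-1,1]$, it follows that
$$
(e(t),e(t))=(e,e)+o_p(1)|\eta|,\qquad [e(t),e(t)]=[e,e]+2\eta\{1+a^2v+o_p(1)\}. \tag{13}
$$

*Step 3: the linear statistics at general $t$.* The claimed error has order $\sqrt\rho/r_0$. The claim is trivial along subsequences on which this is bounded below, so assume $\sqrt\rho/r_0\to0$.

Expand $(w,y)=[w,Y]$ and $[w,y]=\sqrt{\bar d}\,[w,GY]$ using (6). The terms in $\varepsilon$ are $\approx0$. The terms coming from $sRHU$ have the form $z^\top U$ with $\|z\|=O_p(1/\sqrt{n\Delta})$. Here $z$ is a function of $A$, because the forms ignore the constant subtracted in $w$. These terms are $o_p(r_0)$ by Lemma 2. Lemma 6 handles the remaining terms, $a[w,u]$ and $a\sqrt{\bar d}\,[w,Gu]$, and gives
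$$
(w,y)=o_p(r_0),\qquad [w,y]=ar+o_p(r_0). \tag{14}
$$

*Step 4: the estimating equation.* Let $x(t)=(x_1,\ x_2+a\eta)$. Write $\mathrm{err}$ for any term bounded, uniformly in $t$, by $O_p(1/(r_0\sqrt n))+o_p(1)|\eta|$. Since $x_2=o_p(1)$, Equations (11)–(14) give
$$
\begin{aligned}
(e(t),e(t))-1&=v\|x(t)\|^2+\mathrm{err},\\
[e(t),e(t)]-\bar d^{\,3/2}q(t)^2&=2\eta+2v\,x_1(t)x_2(t)+\mathrm{err},\\
\big(p(t),\,q(t)\big)/(\sigma r)&=x(t)+\mathrm{err},
\end{aligned}
$$
where the last line is an identity between vectors in $\mathbb R^2$.

The function $\phi(x)=x_1x_2/\|x\|^2$, with $\phi(0)=0$, is bounded and invariant under nonzero scaling. It satisfies
$$\|x\|\,|\phi(x')-\phi(x)|\le C\|x'-x\|.$$
This follows from boundedness if $\|x'-x\|\ge\|x\|/2$, and from the mean value theorem otherwise. Since $x(t)$ is bounded, the last term of $\Phi(t)$ is $-2v\,x_1(t)x_2(t)+\mathrm{err}$. Thus
$$\Phi(t)=2\eta+\mathrm{err}.$$

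At the grid point nearest $\beta$, $|\Phi|=O_p(1/(r_0\sqrt n))$. The same bound holds at the minimizer, and hence for its value of $|\eta|$. We conclude that
$$
|\hat\beta_{\rm deg}-\beta|=O_p\Big(\frac{\sqrt\Delta}{r_0\sqrt n}\Big)=O_p\Big(\sqrt{\frac\Delta n}+\frac1{h\sqrt n}\Big).\qquad∎
$$

*Proof of Proposition 1.* The construction in Case 1 of Appendix B has $\delta=0$ and gives the lower bound $c\sqrt{\Delta/n}$ for every $h$. If $b=0$, then (11) and (13) give
$$[e(t),e(t)]=2\eta\{1+a^2v+o_p(1)\}+O_p(n^{-1/2}),$$
with no condition on $r_0$. The minimizer of $|[e(t),e(t)]|$ over the same grid therefore has error $O_p(\sqrt{\Delta/n})$. ∎
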